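# Global Nonlinear Output Feedback Regulation without Excitation by a Closed-Form Lipschitz Internal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article treats global robust output regulation of minimum-phase nonlinear systems in output feedback form, with arbitrary relative degree $r$, known control direction, and uncertainties in known compact sets. The steady-state input is assumed to have at most $n$ harmonic modes, with unknown frequencies below a known bound. The nonparametric learning regulator of Wang, Guay, and Braatz requires exactly $n$ modes, all of them excited. We remove that requirement. The main tool is a closed-form output mapping for the generic internal model that is globally Lipschitz and remains exact when the Hankel matrix is singular. The resulting regulator is locally Lipschitz, has order $2n+r-1$ rather than $3n+r$, and admits a strict Lyapunov function. The error decays exponentially with constants independent of the amplitudes and frequencies, and the loop is input-to-state stable with respect to sensor noise and disturbances on the integrator chain. The loss of smoothness is unavoidable: no continuously differentiable, time-invariant regulator of finite order can both asymptotically stabilize the unforced loop and reject small periodic signals over a continuum of periods.

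## I. Introduction

The output regulation problem asks for a feedback law under which a plant tracks references and rejects disturbances produced by an exosystem [2], [3]. When the plant is uncertain, the regulator must contain an internal model that reproduces the steady-state input. The design becomes harder when the exosystem is also uncertain, since the signal to be reproduced then has unknown dynamics.

One approach adds an adaptation law to a canonical linear internal model [4]–[7]. For systems in output feedback form it gives global convergence of the error, even if some modes are absent [6], [7]. The Lyapunov derivative is only semidefinite, however, and these results give neither a uniform exponential rate nor input-to-state stability (ISS). Identification-based alternatives have been developed for nonlinear systems on compact sets of initial states [8] and for linear systems with noise [9].

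A second approach uses the generic internal model of Marconi, Praly, and Isidori [10], which is a stable linear filter followed by a static mapping. A continuous mapping exists under weak conditions, but it is rarely available in closed form. Explicit mappings have been obtained by inverting a Hankel matrix of filter states [11], [12]. Isidori, Marconi, and Praly [13] used regression in a nonadaptive internal model to handle an unknown number of harmonics, with a semiglobal result.

Wang, Guay, Chen, and Braatz [14] replaced the Hankel inversion by a gradient flow. Wang, Guay, and Braatz [1, Theorem 1] extended that design to arbitrary relative degree, obtaining global regulation with a strict Lyapunov function. Their theorem rests on an excitation condition [1, Assumption 5]: the number of modes is known exactly and each has a nonzero amplitude. The subsequent designs in [15, Assumption 3] and [16, Assumption 2.10] retain this condition. It fails when a harmonic is absent, when two frequencies merge, or when the order is overestimated. It also fails at the zero state of the exosystem, which the problem statement in [1] admits.

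This article improves [1, Theorem 1] for the same class of plants, under the minimum-phase inequality used in its proof.

1. The excitation condition is removed. Upper bounds on the number and the frequencies of the modes suffice for global regulation with a strict Lyapunov function.
2. Convergence is exponential, uniformly over the compact uncertainty sets.
3. The loop is globally ISS with respect to sensor noise and disturbances on the integrator chain. For any prescribed $\varepsilon\in(0,1]$, their gains to the error can be made at most $1+\varepsilon$ and $\varepsilon$.
4. The regulator is one linear filter of order $2n+r-1$ and a static law. It uses only bounds on the high-frequency gain, whose value appears in the control law of [1].

Our static law is locally Lipschitz, whereas that of [1] is smooth. Theorem 2 shows that this cannot be avoided if arbitrarily small periodic signals with a continuum of periods are admissible. This obstruction arises within a finitely parametrized family, unlike that of [17], which concerns unstructured perturbations.

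The filter and the Hankel recurrence come from [11], [12], [14]. The nested stabilizer and its max-type Lyapunov function adapt the set-valued design of Liu, Jiang, and Hill [18]. The main new ingredient is the mapping of Lemma 1.

Section II states the assumptions and constructs the internal model. Section III contains the main results, Section IV gives an example, and Section V concludes.

**Notation:** $\|\cdot\|$ denotes the Euclidean or spectral norm, $\dagger$ the Moore–Penrose inverse, and $\imath$ the imaginary unit. Transposition involves no conjugation. We write $\|d\|_t=\operatorname{ess\,sup}_{[0,t]}\|d\|$.

A *gain function* is a smooth odd function $\kappa:\mathbb R\to\mathbb R$ with $\kappa'\ge1$. A nonnegative function $\varphi$ is *tame* if $\varphi(c)/c$ is bounded on $(0,C]$ for every $C$. Gain functions are tame, and so are sums and compositions of tame functions. Every tame $\varphi$ is dominated by a gain function: take $c\rho(c)$, where $\rho$ is smooth, even, nondecreasing on $[0,\infty)$, and at least $\max\{1,\varphi(c)/c\}$.

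## II. Problem Formulation and Preliminaries

### A. System Model and Problem Formulation

The plant and the exosystem are

$$
\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x&=A_cx+g(z,y,v,w)+B_cbu+d,\\
y&=x_1,\qquad e=y-h(v,w),\qquad \dot v=S(\sigma)v,
\end{aligned}\tag{1}
$$

where $z\in\mathbb R^{n_z}$, $x\in\mathbb R^r$, $r\ge1$, $A_cx=\operatorname{col}(x_2,\dots,x_r,0)$, and $B_c=\operatorname{col}(0,\dots,0,1)$. The functions $f,g,h,S$ are smooth. The unknown quantities $v(0),w,\sigma,b$ belong to known nonempty compact sets $\mathbb V,\mathbb W,\mathbb S$, and $[b_-,b_+]\subset(0,\infty)$.

The regulator measures only $e+\nu$. The sensor noise $\nu$ and the disturbance $d$ are measurable and locally essentially bounded. The model of [1] is the case $d=0$, $\nu=0$.

**Problem 1.** Find a regulator such that, for $d=0$ and $\nu=0$, every closed-loop solution is bounded on $[0,\infty)$ and satisfies $e(t)\to0$. This must hold for all admissible $v(0),w,\sigma,b$ and all initial states of the plant and the regulator.

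### B. Assumptions and Coordinate Transformation

**Assumption 1.** $\sup\{\|e^{S(\sigma)t}\|:t\in\mathbb R,\ \sigma\in\mathbb S\}<\infty$.

Let $\mu=\operatorname{col}(v,w,\sigma)$. The closure $\mathbb K$ of the set of all admissible values $\mu(t)$, $t\in\mathbb R$, is then compact.

**Assumption 2.** There is a smooth function $\mathbf z(\mu)$ with $\frac{\partial\mathbf z}{\partial v}S(\sigma)v=f(\mathbf z,h(v,w),v,w)$.

Along the exosystem, define the remaining steady-state signals by

$$
\mathbf x_1=h(v,w),\qquad \mathbf x_{i+1}=\dot{\mathbf x}_i-g_i(\mathbf z,h,v,w),\qquad b\mathbf u=\dot{\mathbf x}_r-g_r(\mathbf z,h,v,w).
$$

They are bounded on $\mathbb R$. The deviations $\bar z=z-\mathbf z$ and $\bar x=x-\mathbf x$ obey

$$
\dot{\bar z}=\bar f(\bar z,e,\mu),\qquad
\dot{\bar x}=A_c\bar x+\bar g(\bar z,e,\mu)+B_cb(u-\mathbf u)+d,\qquad e=\bar x_1.\tag{2}
$$

Here $\bar f=f(\bar z+\mathbf z,e+h,v,w)-f(\mathbf z,h,v,w)$, and $\bar g$ is defined in the same way. Both are smooth and vanish at $(\bar z,e)=0$.

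**Assumption 3 (Minimum-phase condition).** There are a smooth, positive definite, radially unbounded function $V(\bar z)$ and a continuous function $\gamma\ge0$ such that

$$
\frac{\partial V}{\partial\bar z}\,\bar f(\bar z,e,\mu)\le-\|\bar z\|^2+\gamma(e)e^2\qquad\text{for all }\bar z,\ e,\text{ and }\mu\in\mathbb K.\tag{3}
$$

Fix an integer $n\ge1$ and a number $\bar\omega\ge0$. Let $\mathcal U$ be the set of real-valued functions on $\mathbb R$ of the form $\sum_{j=1}^nC_je^{\imath\omega_jt}$, with $C_j\in\mathbb C$ and $\omega_j\in[-\bar\omega,\bar\omega]$. Coefficients may vanish and frequencies may coincide.

**Assumption 4.** The numbers $n$ and $\bar\omega$ are known, and every admissible steady-state input $\mathbf u(\cdot)$ belongs to $\mathcal U$.

**Remark 1.** In [1], $S(\sigma)$ has simple imaginary eigenvalues and $\mathbf u$ is polynomial in $v$. These conditions imply Assumptions 1 and 4, with the same $n$ as in [1]. Inequality (3) is the form in which [1, Remarks 1 and 3] uses the minimum-phase property. ISS alone would not suffice for the conclusion of [1] or for ours. Both force $\bar z$ to be square integrable, which fails for $\dot{\bar z}=-\bar z^3$. We make no assumption corresponding to [1, Assumption 5].

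### C. Generic Internal Model Design

Let $q=2n+r-1$ and choose any Hurwitz polynomial $P_M(s)=s^q+\sum_{j=1}^qm_js^{j-1}$. With $m=\operatorname{col}(m_1,\dots,m_q)$, the internal model is

$$
\dot\eta=M\eta+Nu,\qquad M\eta=\operatorname{col}(\eta_2,\dots,\eta_q,-m^\top\eta),\qquad N=\operatorname{col}(0,\dots,0,1).\tag{4}
$$

Its steady state is $\eta^\star(t)=\int_{-\infty}^te^{M(t-s)}N\mathbf u(s)\,ds$. Put $\eta_{q+1}=u-m^\top\eta$ and $\eta^\star_{q+1}=\mathbf u-m^\top\eta^\star$, so that $\dot\eta_j=\eta_{j+1}$ and $\dot\eta^\star_j=\eta^\star_{j+1}$ for $j\le q$. Let $\theta$ and $\theta^\star$ consist of the first $2n$ entries of $\eta$ and $\eta^\star$.

For $\theta\in\mathbb R^{2n}$, let

$$
\Theta(\theta)=[\theta_{k+l-1}]_{k,l=1}^n,\qquad \beta(\theta)=\operatorname{col}(\theta_{n+1},\dots,\theta_{2n}).
$$

With $R=(1+\bar\omega)^n$, define the output mapping by

$$
\boxed{\ \chi(\theta)=\beta^\top\Theta\,(\Theta^2+\tau I)^\dagger\beta,\qquad
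\tau=\max\{0,\ \lambda_{\max}(R^{-2}\beta\beta^\top-\Theta^2)\}.\ }\tag{5}
$$

Its evaluation takes one symmetric eigenvalue problem and one linear solve. The regularization $\tau$ will vanish on every steady state in $\mathcal U$, so it causes no bias.

**Lemma 1.** *(a) The mapping $\chi$ is globally Lipschitz on $\mathbb R^{2n}$, with constant $L=4R+3\sqrt n\,R^2$.*

*(b) If $\Theta(\theta)a+\beta(\theta)=0$ for some $a\in\mathbb R^n$ with $\|a\|\le R$, then $\chi(\theta)=-a^\top\beta(\theta)$.*

*Proof.* For (a), regard (5) as a function of an arbitrary real symmetric matrix $\Theta$ and a vector $\beta$.

*Step 1: A bounded solution of the regularized equation.* The function $\tau$ is continuous, and

$$
\beta\beta^\top\preceq R^2B,\qquad B=\Theta^2+\tau I.\tag{6}
$$

Hence $\beta$ is orthogonal to $\ker B$, and $p=B^\dagger\beta$ satisfies $Bp=\beta$. Put

$$
K=\Theta+\imath\sqrt\tau I,\qquad \xi=(\Theta-\imath\sqrt\tau I)p.
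$$

Then $K\xi=\beta$, $\chi=\operatorname{Re}\beta^\top\xi$, and $\|\xi\|^2=\|\Theta p\|^2+\tau\|p\|^2=\beta^\top p$. Evaluating the quadratic forms in (6) at $p$ gives $\|\xi\|^4\le R^2\|\xi\|^2$. Thus

$$
\|\Theta p\|\le\|\xi\|\le R.\tag{7}
$$

*Step 2: Continuity.* Mark the quantities belonging to a second pair by primes. Since $K^\top=K$ and $K'^\top=K'$,

$$
\beta^\top\xi-\beta'^\top\xi'=(\xi+\xi')^\top(\beta-\beta')-\xi'^\top(K-K')\xi.
$$

By (7),

$$
|\chi-\chi'|\le2R\|\beta-\beta'\|+R^2\big(\|\Theta-\Theta'\|+|\sqrt\tau-\sqrt{\tau'}|\big).\tag{8}
$$

So $\chi$ is continuous everywhere and Lipschitz on the closed set $\{\tau=0\}$.

*Step 3: The open set $\{\tau>0\}$.* Here $B$ is invertible and $B-R^{-2}\beta\beta^\top$ is singular, so

$$
\beta^\top(\Theta^2+\tau I)^{-1}\beta=R^2.
$$

In particular $p\ne0$. The left side has $\tau$-derivative $-\|p\|^2$, so $\tau$ is smooth on this set by the implicit function theorem. Differentiation gives

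$$
\|p\|^2\,\mathrm d\tau=2p^\top\mathrm d\beta-2p^\top(\mathrm d\Theta)\Theta p,
\qquad\text{so}\qquad
|\mathrm d\tau|\le\frac{2(\|\mathrm d\beta\|+R\|\mathrm d\Theta\|)}{\|p\|}.
$$

We have $\chi=\operatorname{Re}\beta^\top K^{-1}\beta=\beta^\top\Theta B^{-1}\beta$. Differentiate the first expression in $(\Theta,\beta)$ and the second in $\tau$ to obtain

$$
\mathrm d\chi=\operatorname{Re}\big(2\xi^\top\mathrm d\beta-\xi^\top(\mathrm d\Theta)\xi\big)-(p^\top\Theta p)\,\mathrm d\tau.
$$

By (7), $|p^\top\Theta p|\le R\|p\|$. The factor $\|p\|$ cancels, and

$$
|\mathrm d\chi|\le4R\|\mathrm d\beta\|+3R^2\|\mathrm d\Theta\|.\tag{9}
$$

*Step 4: The global bound.* Join two pairs by a segment. If it misses $\{\tau=0\}$, integrate (9). Otherwise, apply (8) between its first and last points in $\{\tau=0\}$, and use (9) and continuity on the two outer pieces. In both cases,

$$
|\chi-\chi'|\le4R\|\beta-\beta'\|+3R^2\|\Theta-\Theta'\|.
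$$

Part (a) follows because $\Theta(\cdot)$ and $\beta(\cdot)$ are linear, with $\|\Theta(\theta)\|\le\sqrt n\|\theta\|$ and $\|\beta(\theta)\|\le\|\theta\|$.

For (b), $\beta\beta^\top=\Theta aa^\top\Theta\preceq R^2\Theta^2$, so $\tau=0$. Therefore $\chi=\beta^\top\Theta^\dagger\beta=a^\top\Theta a=-a^\top\beta$. ∎

Define the shift $\mathcal S(\theta)=\operatorname{col}(\theta_2,\dots,\theta_{2n},\chi(\theta))$. For $i=1,\dots,r$, let $\chi_i(\theta)$ be the last entry of the $i$th iterate $\mathcal S^i(\theta)$. Each $\chi_i$ is Lipschitz with constant $L_r=(1+L)^r$. Define the steady-state residual

$$
\varrho(t)=\max_{1\le i\le r}\big|\chi_i(\theta^\star(t))-\eta^\star_{2n+i}(t)\big|.
$$

**Lemma 2.** *If $\mathbf u\in\mathcal U$, then $\varrho\equiv0$.*

*Proof.* Merge equal frequencies and delete zero terms. The remaining $k\le n$ frequencies are symmetric about zero because $\mathbf u$ is real. Hence

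$$
s^{n-k}\prod_{j=1}^k(s-\imath\omega_j)=s^n+a_ns^{n-1}+\dots+a_1
$$

has real coefficients, and $\|a\|\le\sum_j|a_j|\le(1+\bar\omega)^n=R$.

The corresponding differential operator annihilates $\eta_1^\star=\sum_jC_je^{\imath\omega_jt}/P_M(\imath\omega_j)$ and all its derivatives. So any $2n$ consecutive derivatives of $\eta_1^\star$ form a vector with $\Theta a+\beta=0$, and the next derivative equals $-a^\top\beta$. By Lemma 1(b), $\mathcal S$ advances this window by one derivative. Apply this $r$ times, starting from $\theta^\star$. ∎

When $\Theta(\theta^\star)$ is singular, the equation $\Theta a+\beta=0$ does not determine $a$. Lemmas 1 and 2 show that the signals needed for control are nevertheless Lipschitz functions of $\theta^\star$.

### D. Error Dynamics

Let $Q=[M^{r-1}N,\dots,MN,N]$ and

$$
\bar\eta=\eta-\eta^\star-b^{-1}Q\bar x,\qquad \zeta_1=e,\qquad \zeta_{i+1}=\eta_{2n+i}-\eta^\star_{2n+i}\quad(1\le i\le r).
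$$

The first nonzero entry in column $i$ of $Q$ equals $1$ and lies in row $2n+i-1$. In particular,

$$
\theta-\theta^\star=\operatorname{col}(\bar\eta_1,\dots,\bar\eta_{2n-1},\ \bar\eta_{2n}+e/b).\tag{10}
$$

Put $\zeta=\operatorname{col}(\zeta_1,\dots,\zeta_r)$ and $X=\operatorname{col}(\bar z,\bar\eta,\zeta)$. The last $r$ rows of $Q$ form a unit lower triangular matrix, so $\bar x$ can be recovered recursively from $(\bar\eta,\zeta)$. Thus $(\bar z,\bar x,\eta-\eta^\star)\mapsto X$ is a linear isomorphism. It and its inverse are bounded uniformly in $b\in[b_-,b_+]$.

We have $QB_c=N$ and $(MQ-QA_c)\bar x=M^rNe$. Using these identities and differentiating the last entry of (10) gives

$$
\begin{aligned}
\dot{\bar z}&=\bar f(\bar z,e,\mu),\\
\dot{\bar\eta}&=M\bar\eta+G,&G&=b^{-1}\big(M^rNe-Q(\bar g+d)\big),\\
\dot\zeta_1&=b(\zeta_2-\Delta),&\Delta&=(M\bar\eta+G)_{2n},\\
\dot\zeta_i&=\zeta_{i+1},&2&\le i\le r.
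\end{aligned}\tag{11}
$$

The control enters only through $\zeta_{r+1}$.

## III. Main Results

### A. Robust Output Regulation without Excitation

The regulator consists of the filter (4) and the static law

$$
\begin{aligned}
s_1&=e+\nu,\\
s_{i+1}&=\eta_{2n+i}-\chi_i(\theta)+\kappa_i(s_i),\qquad 1\le i\le r-1,\\
u&=m^\top\eta+\chi_r(\theta)-\kappa_r(s_r),
\end{aligned}\tag{12}
$$

where the $\kappa_i$ are gain functions. No derivative of $\chi$ appears. The closed loop is locally Lipschitz in its state and has unique maximal Carathéodory solutions.

Let $\delta_i=\chi_i(\theta)-\eta^\star_{2n+i}$. In error coordinates, (12) reads

$$
s_1=\zeta_1+\nu,\qquad s_{i+1}=\zeta_{i+1}-\delta_i+\kappa_i(s_i)\quad(1\le i\le r),\qquad s_{r+1}=0.\tag{13}
$$

By Lemma 1 and (10),

$$
|\delta_i|\le L_r\big(\|\bar\eta\|+|e|/b_-\big)+\varrho.\tag{14}
$$

This bound does not involve $\zeta_2,\dots,\zeta_r$, which allows the gains to be chosen one after another.

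**Lemma 3.** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1]$. There are gain functions $\kappa_1,\dots,\kappa_r,\alpha_1,\alpha_2$, a locally Lipschitz function $W(X)\ge0$, and a nonincreasing function $\lambda:(0,\infty)\to(0,\infty)$, all independent of $v(0),w,\sigma,b$, such that*

$$
\|X\|\le\alpha_1(W),\qquad W\le\alpha_2(\|X\|),\qquad |e|\le(1+\varepsilon)W.\tag{15}
$$

*Moreover, along every closed-loop solution, $\dot W\le-\lambda(W)W$ at almost every time at which*

$$
W>0\quad\text{and}\quad W\ge\max\{|\nu|,\ \varepsilon\|d\|/2,\ \varepsilon\varrho/2\}.\tag{16}
$$

*Proof.* We build $W$ as the maximum of finitely many pieces. Throughout, $c>0$ denotes a level, and all bounds are uniform in $\mu\in\mathbb K$ and $b$. We say that a piece *decays* under given conditions if, for each $C$, there is $\lambda_C>0$ such that its derivative is at most $-\lambda_Cc$ whenever those conditions hold with $c\le C$.

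*Step 1: The inverse dynamics.* On each ball there is $k>0$ such that

$$
\|\bar z\|^2/k\le V(\bar z)\le k\|\bar z\|^2,\qquad \|\nabla V(\bar z)\|\le k\|\bar z\|.\tag{17}
$$

The upper bounds hold because $V$ is smooth and has its minimum at zero. For the lower bound, (3) with $e=0$ gives $\|\bar z\|\le k'\|\nabla V\|$ on the ball. For a small fixed $s>0$, Taylor's formula gives $0\le V(\bar z-s\nabla V)\le V(\bar z)-\frac s2\|\nabla V\|^2$. This proves (17), which also shows that $\sqrt V$ is locally Lipschitz.

The function $\bar\gamma(c)=\max_{|e|\le2c}(2\gamma(e)e^2)^{1/2}$ is tame. Choose a gain function $\psi_1$ with

$$
\psi_1(c)>\max\big\{\sqrt{V(\bar z)}:\|\bar z\|\le\bar\gamma(c)\big\},
$$

and put $W_z=\psi_1^{-1}(\sqrt V)$. If $W_z=c$ and $|e|\le2c$, then $\|\bar z\|>\bar\gamma(c)$, so $\dot V\le-\|\bar z\|^2/2$. For $c\le C$, (17) yields

$$
\dot W_z\le-\frac{\|\bar z\|^2}{4\psi_1(c)\psi_1'(c)}\le-\frac{\psi_1(c)}{4k\,\psi_1'(c)}.
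$$

Since $\psi_1(c)\ge c$, the piece $W_z$ decays under these conditions. Also, $W_z\le c$ implies a tame bound on $\|\bar z\|$. If $n_z=0$, this piece is omitted.

*Step 2: The internal model.* Choose $P\succ0$ and $\lambda_M>0$ with $PM+M^\top P\preceq-4\lambda_MP$, and let $\|\cdot\|_P$ be the associated norm. Suppose that

$$
W_z\le c,\qquad |e|\le2c,\qquad \|d\|\le2c/\varepsilon,\qquad \varrho\le2c/\varepsilon.\tag{18}
$$

Then $\|G\|_P$ has a tame bound, so $\|G\|_P\le\lambda_M\psi_2(c)$ for some gain function $\psi_2$. Put $W_\eta=\psi_2^{-1}(\|\bar\eta\|_P)$. For $\bar\eta\ne0$,

$$
\frac{d}{dt}\|\bar\eta\|_P\le-2\lambda_M\|\bar\eta\|_P+\|G\|_P.
$$

If (18) holds and $W_\eta=c$, then $\dot W_\eta\le-\lambda_M\psi_2(c)/\psi_2'(c)$, so $W_\eta$ decays.

By (11) and (14), there is a gain function $\vartheta$ such that (18) and $W_\eta\le c$ imply

$$
|\Delta|\le\vartheta(c),\qquad |\delta_i|\le\vartheta(c)\quad(1\le i\le r).\tag{19}
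$$

None of $\psi_1,\psi_2,\vartheta$ depends on the $\kappa_i$.

*Step 3: The gains.* For $c\in\mathbb R$, define

$$
\ell_1(\zeta,c)=\zeta_1-c,\qquad \ell_{i+1}(\zeta,c)=\zeta_{i+1}-\vartheta(c)+\kappa_i(\ell_i(\zeta,c)).\tag{20}
$$

The function $\ell_i$ is smooth, vanishes at the origin, and involves only $\zeta_1,\dots,\zeta_i$, $c$, and $\kappa_1,\dots,\kappa_{i-1}$. By induction, $\partial_c\ell_i\le-1$. Hence, for $i\le r$, the equation $\ell_i(\zeta,c)=\varepsilon c$ has a unique real solution $c=W_i(\zeta)$. It is smooth, satisfies $W_i(0)=0$, and

$$
W_i(\zeta)\le c\iff\ell_i(\zeta,c)\le\varepsilon c.\tag{21}
$$

For $c>0$, let $\mathbb B_i(c)$ be the set of $(\zeta_1,\dots,\zeta_i)$ such that $W_j(\zeta)\le c$ and $W_j(-\zeta)\le c$ for all $j\le i$. On this set $|\zeta_1|\le(1+\varepsilon)c$ and, for $j<i$,

$$
|\zeta_{j+1}|\le\varepsilon c+\vartheta(c)+\max_\pm|\kappa_j(\ell_j(\pm\zeta,c))|.\tag{22}
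$$

By induction, $\mathbb B_i(c)$ lies in a ball of tame radius about the origin. The partial derivatives of $\ell_i$ are bounded on bounded sets. Therefore, for $2\le i\le r$, the function

$$
D_i(c)=\sup\left|\frac{\partial\ell_i}{\partial\zeta_1}\,b(\zeta_2-\Delta)+\sum_{j=2}^{i-1}\frac{\partial\ell_i}{\partial\zeta_j}\,\zeta_{j+1}\right|
$$

is tame, where the supremum is over $\mathbb B_i(c)$, $|\Delta|\le\vartheta(c)$, and $b\in[b_-,b_+]$. Among the gains, it depends only on $\kappa_1,\dots,\kappa_{i-1}$. We can thus choose gain functions successively so that, for all $c>0$,

$$
\begin{aligned}
\kappa_1(\varepsilon c)&\ge c+2\vartheta(c)+c/b_-,\\
\kappa_i(\varepsilon c)&\ge2c+\vartheta(c)+D_i(c),\qquad 2\le i\le r.
\end{aligned}\tag{23}
$$

Define

$$
W=\max\{W_z,\ W_\eta,\ W_1(\zeta),\ W_1(-\zeta),\ \dots,\ W_r(\zeta),\ W_r(-\zeta)\}.
$$

This function is locally Lipschitz and vanishes at $X=0$, which gives the second bound in (15). The first follows from the tame bounds on $\bar z$, $\bar\eta$, and $\mathbb B_r(c)$. The third holds because $W_1(\zeta)=e/(1+\varepsilon)$.

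*Step 4: The derivative of $W$.* At almost every time, $W$ and all its pieces are differentiable along the solution. At such a time, $\dot W$ equals the derivative of any piece that attains the maximum, since the difference between $W$ and that piece is minimal there.

Suppose that (16) holds, and let $c=W$. Then (18) and (19) hold, $|\nu|\le c$, and $\zeta\in\mathbb B_r(c)$. Steps 1 and 2 cover the cases $W_z=c$ and $W_\eta=c$.

Suppose that $W_i(\zeta)=c$. We have $\ell_1\le s_1$. By (13), (19), (20), and monotonicity of the $\kappa_j$, it follows inductively that $\ell_j\le s_j$ for all $j\le r+1$. In particular $\ell_{r+1}\le0$. Together with (21), this gives $\ell_{i+1}\le\varepsilon c$, whether $i<r$ or $i=r$. Since $\ell_i=\varepsilon c$,

$$
\zeta_{i+1}\le c+\vartheta(c)-\kappa_i(\varepsilon c).
$$

For $i=1$, (23) gives $\frac{\partial\ell_1}{\partial\zeta}\dot\zeta=b(\zeta_2-\Delta)\le-c$. For $i\ge2$, it gives $\frac{\partial\ell_i}{\partial\zeta}\dot\zeta\le\zeta_{i+1}+D_i(c)\le-c$. Differentiating $\ell_i(\zeta,W_i)=\varepsilon W_i$ yields

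$$
\dot W_i\le-\frac{c}{\varepsilon-\partial_c\ell_i(\zeta,c)}.
$$

The denominator is positive, and it is bounded for $c\le C$ and $\zeta\in\mathbb B_r(c)$. So this piece decays.

The $\zeta$-equations in (11) and the relations (13) are unchanged when all of $\zeta_j,s_j,\delta_j,\nu,\Delta$ change sign. The same argument therefore applies to $W_i(-\zeta)$.

Finally, let $\lambda_C$ be valid for all the pieces, and take $\lambda(c)=\min\{\lambda_1,\dots,\lambda_{\lceil c\rceil}\}$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold. For every Hurwitz polynomial $P_M$ of degree $2n+r-1$ and every $\varepsilon\in(0,1]$, the regulator (4), (12), with gains satisfying (23), solves Problem 1. Moreover, there are $\lambda_0>0$, gain functions $\alpha_0,\alpha_1$, and a function $U(X)$, all independent of $v(0),w,\sigma,b$, with the following properties.*

*(a) For all initial states and all inputs $d,\nu$, the solution exists for $t\ge0$ and satisfies*

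$$
|e(t)|\le\mathcal E(t),\qquad \|X(t)\|\le\alpha_1(\mathcal E(t)),
$$

*where*

$$
\mathcal E(t)=\max\big\{\alpha_0(\|X(0)\|)\,e^{-\lambda_0t},\ (1+\varepsilon)\|\nu\|_t,\ \varepsilon\|d\|_t\big\}.\tag{24}
$$

*(b) The function $U$ is locally Lipschitz, positive definite, and radially unbounded. For $d=0$ and $\nu=0$, it satisfies $\dot U\le-\|X\|^2$ almost everywhere along every solution.*

*Proof.* By Lemma 2, $\varrho\equiv0$. Fix $t$ in the interval of existence and put

$$
c_t=\max\{\|\nu\|_t,\ \varepsilon\|d\|_t/2\}.
$$

By Lemma 3, $s\mapsto\max\{W(s),c_t\}$ is nonincreasing on $[0,t]$. With (15), this excludes finite escape.

Suppose that $W(t)>c_t$. Then $W>c_t$ on all of $[0,t]$, so $\dot W\le-\lambda(W)W$ almost everywhere on that interval. Put

$$
c=W(0),\qquad \lambda_0=\lambda(1),\qquad t_0(c)=\frac{\ln\max\{1,c\}}{\lambda(c)}.
$$

The function $W$ decreases at exponential rate at least $\lambda(c)$. After time $t_0(c)$ it is at most $1$, and the rate is at least $\lambda_0$. Hence

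$$
W(t)\le c\,e^{\lambda_0t_0(c)}e^{-\lambda_0t}.
$$

The function $c\,e^{\lambda_0t_0(c)}$ is tame; let $\varphi$ be a gain function dominating it. In all cases,

$$
W(t)\le\max\{\varphi(W(0))e^{-\lambda_0t},\ c_t\}.
$$

Part (a) follows from (15), with $\alpha_0=2\varphi\circ\alpha_2$. The steady-state signals are bounded, so (a) also shows that Problem 1 is solved.

For (b), choose a gain function $\psi_3$ dominating the tame function $\alpha_1(c)^2/(c\lambda(c))$, and set $U=\int_0^W\psi_3(c)\,dc$. Where $W>0$,

$$
\dot U\le-\psi_3(W)\lambda(W)W\le-\alpha_1(W)^2\le-\|X\|^2.
$$

Where $W=0$, we have $X=0$ and $U$ is minimal, so its derivative vanishes whenever it exists. The other properties of $U$ follow from (15). ∎

**Remark 2.** Parameter identification remains available when the signal permits it. If $\Theta(\theta^\star(t))$ has a uniformly bounded inverse, as under the excitation condition of [1], then for $d=0$ and $\nu=0$ the estimate $-\Theta(\theta)^{-1}\beta(\theta)$ is defined for large $t$ and converges exponentially to $a$. The regulator does not use this estimate.

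The same design tolerates a violation of Assumption 4. The next bound is in the spirit of the approximate regulation results in [8] and [13].

**Corollary 1.** *Let Assumptions 1–3 hold, design the regulator as above for any $n$ and $\bar\omega$, and define*

$$
E(t)=\inf_{u^0\in\mathcal U}\ \sup_{s\le t}\ e^{-\lambda_M(t-s)}|\mathbf u(s)-u^0(s)|.
$$

*Then Theorem 1(a) holds with the additional term $\varepsilon C_0\|E\|_t$ in the maximum (24), where $C_0$ depends only on $M,P,\lambda_M,n,r,\bar\omega$.*

*Proof.* We have $\|e^{Mt}\|\le ke^{-2\lambda_Mt}$ for $t\ge0$. Fix $t$ and $u^0\in\mathcal U$. The vectors $(\eta^\star_1,\dots,\eta^\star_{q+1})(t)$ generated by $\mathbf u$ and by $u^0$ then differ by at most a constant times the weighted supremum above. The residual of $u^0$ vanishes by Lemma 2, and the $\chi_i$ are Lipschitz. Taking the infimum gives $\varrho(t)\le C_0E(t)$. Repeat the proof of Theorem 1(a) with $\varepsilon\|\varrho\|_t/2$ included in $c_t$. ∎

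### B. Limits on Smoothness and Order

Fix $w$ and $b$, let $d=0$ and $\nu=0$, and consider an arbitrary regulator of finite order,

$$
\dot\xi=F(\xi,e),\qquad u=H(\xi,e),\tag{25}
$$

with $F$ and $H$ locally Lipschitz. Write $Y=\operatorname{col}(z,x,\xi)$.

Call $T>0$ a *small-signal period* if there are $\sigma\in\mathbb S$ and initial states $v_k(0)\in\mathbb V$ tending to zero such that each $v_k$ is $T$-periodic and produces a nonconstant steady-state input. Let $\mathcal T$ be the set of these periods.

The next proof combines the degree of an asymptotically stable equilibrium [19] with classical arguments on the periods of small periodic orbits [20], [21].

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that the loop (1), (25) has a locally asymptotically stable equilibrium $Y_0=\operatorname{col}(z_0,x_0,\xi_0)$ for $v=0$. Suppose also that $e(t)\to0$ whenever $\sigma\in\mathbb S$, $v(0)\in\mathbb V$, and $\|v(0)\|+\|Y(0)-Y_0\|$ is sufficiently small.*

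*(a) If $\Lambda$ is a Lipschitz constant of $F(\cdot,0)$ near $\xi_0$, then $\Lambda T\ge1$ for all $T\in\mathcal T$.*

*(b) If $F(\cdot,0)$ is continuously differentiable near $\xi_0$, then $\mathcal T$ has only finitely many points in each bounded interval.*

*Proof.* Fix $T\in\mathcal T$, with corresponding $\sigma$ and $v_k$. Let $\phi_t$ be the closed-loop flow for $v=0$. Let $\mathcal B$ be any small closed ball centered at $Y_0$ inside its domain of attraction.

For $t>0$, the map $\phi_t$ has no fixed point on $\partial\mathcal B$, since a periodic solution through such a point could not converge to $Y_0$. For large $t$, it maps $\mathcal B$ into its interior, so $\mathrm{id}-\phi_t$ has Brouwer degree one on $\mathcal B$. By homotopy in $t$, so does $\mathrm{id}-\phi_T$.

The time-$T$ map of the loop forced by $v_k$ converges to $\phi_T$ uniformly on $\mathcal B$. It therefore has a fixed point in $\mathcal B$ for large $k$. Shrinking $\mathcal B$ and passing to a subsequence, we obtain $T$-periodic solutions $Y_k$, forced by $v_k$, that converge uniformly to $Y_0$.

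For large $k$, the error along $Y_k$ is periodic and tends to zero, so $e\equiv0$. Integrating (3) over one period gives $\bar z\equiv0$. Then (2) gives $\bar x\equiv0$ and $u=\mathbf u$. This input is nonconstant, so $\xi_k$ is a nonconstant $T$-periodic solution of $\dot\xi=F(\xi,0)$. Define

$$
p_k=\dot\xi_k\big/\max_t\|\dot\xi_k(t)\|.
$$

This function is $T$-periodic, has mean zero, and has maximum norm one.

For large $k$, $p_k$ is $\Lambda$-Lipschitz in time. The identity $p_k(t)=T^{-1}\int_0^T(p_k(t)-p_k(s))\,ds$ then gives $1\le\Lambda T$, which is (a).

In case (b), $\dot p_k=\partial_\xi F(\xi_k,0)p_k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a solution $p$ of

$$
\dot p=A_0p,\qquad A_0=\partial_\xi F(\xi_0,0).
$$

This solution is nonzero and $T$-periodic, with mean zero. It has a nonzero Fourier coefficient of some index $j\ne0$, so $2\pi\imath j/T$ is an eigenvalue of $A_0$. Thus $T$ is a positive integer multiple of $2\pi/|\omega|$ for one of the finitely many nonzero imaginary eigenvalues $\imath\omega$ of $A_0$. Since $A_0$ does not depend on $T$, (b) follows. ∎

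**Remark 3.** Consider $\dot y=u+v_1$ and $e=y$, where $v$ is a harmonic oscillator of frequency $\sigma\in[1,2]$ and $\mathbb V$ is the unit disk. Here $\mathcal T\supset[\pi,2\pi]$. A strict Lyapunov function as in [1] or Theorem 1 makes the equilibrium at $v=0$ asymptotically stable. By Theorem 2(b), no continuously differentiable regulator (25) has such a function and regulates this plant.

Smooth adaptive regulators are consistent with this result, because at $v=0$ their parameter estimates form a continuum of equilibria. Part (a) shows that some frequency bound is necessary even for Lipschitz regulators that asymptotically stabilize the unforced loop.

**Proposition 1.** *Let Assumptions 1–3 hold and let $n$ be even. Let $\mathcal H_1$ and $\mathcal H_2$ be spanned by $\cos\omega t$ and $\sin\omega t$ over two disjoint sets of $n/2$ positive frequencies. Suppose that every sufficiently small element of $\mathcal H_1\cup\mathcal H_2$ is an admissible steady-state input. If a regulator*

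$$
\dot\eta=M\eta+Nu,\qquad u=H(\eta,e),
$$

*with arbitrary $N$, Hurwitz $M$, and locally Lipschitz $H$, solves Problem 1, then its order is at least $2n$.*

*Proof.* Take an admissible $\mathbf u$ and a corresponding closed-loop solution. By Assumption 1, there are $t_k\to\infty$ with $e^{S(\sigma)t_k}\to I$. A subsequence of the solutions shifted by $t_k$ converges to a bounded solution on $\mathbb R$ with the same $v$ and with $e\equiv0$.

By (3), $V(\bar z)$ is nonincreasing along this solution and $\bar z\in L^2(\mathbb R)$. Hence $V(\bar z)$ tends to zero along a sequence of times tending to $-\infty$, and so $\bar z\equiv0$. Then $u=\mathbf u$ by (2), and $\eta$ is the unique bounded response $\eta[\mathbf u]$ of the filter. Thus $\mathbf u=H(\eta[\mathbf u],0)$, and $\eta[\mathbf u]$ solves

$$
\dot\eta=M\eta+NH(\eta,0).
$$

If the order is below $2n$, the linear map $u\mapsto\eta[u](0)$ on $\mathcal H_1\oplus\mathcal H_2$ vanishes at some $u^1-u^2\ne0$, where $u^i\in\mathcal H_i$ may be taken small. Uniqueness of solutions gives $\eta[u^1]\equiv\eta[u^2]$, and hence $u^1\equiv u^2$, a contradiction. ∎

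For $r=1$ and even $n$, the order in Theorem 1 is therefore minimal in the worst case among regulators of this form. We do not claim minimality for $r>1$.

## IV. Practical Example

The virtual synchronous generator considered in [1, Section IV-A] obeys

$$
J\ddot y+D\dot y+P_{\max}\sin(y+\phi)=u+v_2,\qquad e=y-v_1.
$$

Here $v_1$ is a constant reference and $(v_2,v_3)$ is a harmonic oscillator of unknown frequency in $[0,\bar\omega]$, with $\bar\omega>0$. Let $\mathbb V$ be a ball centered at the origin, and let $J>0$, $D$, $P_{\max}$, and $\phi$ range over compact sets.

With $x_1=y$ and $x_2=\dot y+Dy/J$, the model has the form (1) with $n_z=0$, $r=2$, $b=1/J$, and

$$
g_1=-Dy/J,\qquad g_2=\big(v_2-P_{\max}\sin(y+\phi)\big)/J.
$$

The steady-state input $\mathbf u=P_{\max}\sin(v_1+\phi)-v_2$ has at most three modes. The order $n=7$ used for this example in [1] therefore violates the excitation condition. The choice $n=3$ also violates it whenever the sinusoid is absent.

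Theorem 1 covers every $n\ge3$. For $n=3$ the regulator has order seven, with

$$
u=m^\top\eta+\chi_2(\theta)-k_2\big(\eta_7-\chi_1(\theta)+k_1(e+\nu)\big).
$$

Linear gains suffice. Indeed, $\bar g$ is globally Lipschitz in $e$, so $\psi_2$ and $\vartheta(c)=\vartheta_0c$ can be taken linear. For $\varepsilon=1$, (22) gives $|\zeta_2|\le(1+\vartheta_0+3k_1)c$, and (23) holds if

$$
k_1\ge1+2\vartheta_0+1/b_-,\qquad k_2\ge2+\vartheta_0+k_1b_+(1+2\vartheta_0+3k_1).
$$

The bounds in (15) are then linear and $\lambda(\cdot)$ can be taken constant. For $d=0$ and $\nu=0$, the error system is globally exponentially stable, uniformly over all admissible amplitudes and frequencies. By Theorem 2, no continuously differentiable regulator (25) can both regulate this family and asymptotically stabilize its unforced loop.

## V. Conclusion

For minimum-phase systems in output feedback form with compact uncertainty sets and known control direction, bounds on the number and the frequencies of the steady-state modes suffice for global regulation with a strict Lyapunov function, a uniform exponential rate, and ISS. No excitation is needed, because the mapping (5) predicts the steady-state signal without identifying its generator. The regulator is locally Lipschitz, and continuous differentiability is impossible when a continuum of small-signal periods is admitted. The gain conditions (23) are sufficient and may be conservative. The minimal order for $r>1$ is not determined here.
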